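\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Es}{\mathsf E}
\newcommand{\Os}{\mathsf O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\adj}{adj}

\title{The Price of Model Consistency:\\ No Fixed Linear Gossip Method Is Robustly Exact\\ for Smooth Convex Losses on All Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual variables are the standard remedy for model inconsistency in decentralized federated learning (DFL). On a fixed network they remove it completely, with a step size or ADMM penalty that does not depend on the network. We prove that this is impossible on time-varying networks for all linear gossip methods with fixed coefficients, whatever their finite memory and their number of local gradient or proximal steps. Suppose that the iterates of such a method converge to a minimizer of smooth convex problems, despite finitely many oracle errors and uniformly over networks with spectral gap at least $1/2$. Then its state diverges exponentially for two strongly convex quadratics on $\R^2$, on a network that is connected in every round. With bounded memory, gossip depth and settling time, tolerating gap $\gamma$ forces the total step per round to be $O(\gamma/L)$. With one oracle call per round and bounded memory and gossip depth, it also forces $\Omega(1/\gamma)$ rounds per digit of accuracy, even on well-conditioned problems and networks of gap at least $1/2$. A three-vector method attains this order. If the local losses have a known strong convexity constant, the obstruction disappears.
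\end{abstract}

\section{Introduction}

In DFL, clients with different data train a common model by alternating local computation with gossip. Each client is pulled toward its own minimizer, so the local models disagree. Li et al.~\cite{li2023} proposed DFedADMM to control this inconsistency with one dual variable per client and one gossip step per round. Their theory concerns a fixed gossip matrix, while their main experiments draw a new topology in every round.

Much is known for a fixed matrix. Decentralized ADMM converges to the exact minimizer for every penalty \cite{shi2014}, and NIDS does so for every step size below $2/L$ \cite{nids}. Neither needs to know how well the network mixes. A poor network slows them down but does not break them. This property would be most valuable when the topology changes, because future connectivity cannot be measured in advance. Yet the standard exact methods for smooth convex losses on changing networks are tuned with a bound on the mixing rate. DFedADMM itself is not exact, as we recall in Section~\ref{sec:prelim}. Can a better design of the dual variables give exactness on changing networks with network-independent parameters?

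We show that no linear design with fixed coefficients can. Our class allows any finite number of stored vectors, local steps and gossip steps per round. We call a method \emph{robustly exact} if it reaches the minimizer after finitely many oracle errors, with a guarantee that is uniform over the admitted networks (Definition~\ref{def:exact}). We prove the following.

\begin{itemize}
\item \textbf{Impossibility.} Every such method that is robustly exact on networks of gap at least $1/2$ diverges exponentially on some always-connected network. Two clients with strongly convex quadratic losses suffice (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}).
\item \textbf{A bound on the step size.} To tolerate gap $\gamma$, the total step of a round must be $O(\gamma/L)$. The constant is polynomial in the memory, gossip depth and settling time of the method, and has no further dependence on the number of local steps (Theorem~\ref{thm:main}).
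\item \textbf{The price of robustness.} With one oracle call per round and bounded memory and gossip depth, tolerating gap $\gamma$ costs $\Omega(1/\gamma)$ rounds per digit on easy problems, even if the gap never falls below $1/2$ (Theorem~\ref{thm:price}).
\item \textbf{Sharpness.} The order $1/\gamma$ is attained. A known local strong convexity constant can replace all knowledge of the network (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Related Work}

\paragraph{Exact methods on fixed networks.}
Decentralized ADMM \cite{shi2014}, EXTRA \cite{extra} and NIDS \cite{nids} remove the heterogeneity bias of gossip. FedPD \cite{fedpd} does so with a server, and DFedADMM \cite{li2023} is derived from FedPD by replacing the server with gossip. Edge-based ADMM also converges under independent random activations of the edges of a fixed graph \cite{iutzeler}. It stores variables for each neighbor and lies outside our class.

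\paragraph{Time-varying networks.}
Gradient tracking converges on changing networks under a step-size bound that involves the mixing rate \cite{diging}. Kovalev et al.~\cite{kovalev21,kovalev24} proved lower bounds proportional to the inverse gap and matched them with algorithms tuned to that gap. Those bounds concern the running time on the worst network. They leave open whether one parameter setting works for all gaps, and whether it can be fast when the network is good. For strongly convex losses, dual gradient methods apply to changing networks \cite{wulu,panda}.

\paragraph{Algorithms as linear systems.}
We view an algorithm as a linear system in feedback with its oracle, following Lessard, Recht and Packard \cite{lrp}. Van Scoy and Lessard \cite{vsl} decompose decentralized methods into an optimizer and a consensus estimator, and our Lemma~\ref{lem:structure} is a statement of the same kind. Ryu \cite{ryu} proved an impossibility theorem for a class of fixed-coefficient resolvent splittings. His obstruction disappears with more memory, while ours persists for every finite memory.

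Closest to this paper is the work of Sundararajan, Van Scoy and Lessard \cite{svl}. They bound the worst-case rate of a given single-gradient algorithm on time-varying graphs by semidefinite programming, and they tune an algorithm to a given gap. To our knowledge, no earlier result rules out network-independent tuning for a class with arbitrary memory and local computation.

\section{Methodology}

\subsection{Problem Setup}

There are $m$ clients. Client $i$ has an $L$-smooth loss $f_i:\R^d\to\R$, and the goal is to minimize $f=\frac1m\sum_i f_i$. Round $t$ uses a symmetric doubly stochastic matrix $W_t$. Its spectral gap is $\gamma_t=1-\|W_t-\frac1m\one\one^\top\|$. For $x=(x_1,\dots,x_m)$ we write $\nabla F(x)=(\nabla f_i(x_i))_i$. The spectral radius of a matrix is denoted by $\rho(\cdot)$.

The lower bounds need only $m=2$ and the matrices
\[
W(\psi)=\frac12\begin{pmatrix}1+\psi&1-\psi\\1-\psi&1+\psi\end{pmatrix},\qquad 0\le\psi\le1,
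\]
of gap $1-\psi$. A \emph{$\gamma$-network} is a sequence $W(\psi_t)$ with $\psi_t\in[0,1-\gamma]$ for all $t$. Throughout, $0<\gamma\le1/2$.

\subsection{Preliminary on DFedADMM}\label{sec:prelim}

With exact local minimization, a round of DFedADMM is
\[
y_i=\prox_{\lambda f_i}(x_i+\lambda\hat g_i),\qquad
\hat g_i^+=\hat g_i-\frac{y_i-x_i}{\lambda},\qquad
x^+=W_t(y-\lambda\hat g).
\]
At a fixed point for a constant matrix $W$ we have $y=x$, $\hat g=\nabla F(x)$ and $x=W(x-\lambda\nabla F(x))$. For $f_{1,2}(x)=\frac L2x^2\pm x$ and $W=W(\psi)$, this gives
\[
x_2=-x_1=\frac{\lambda\psi}{1-\psi+\lambda L\psi}.
\]
The clients therefore disagree whenever $\psi>0$.

A biased method can be stable on every network. If the last step uses $\hat g^+$, as FedPD does, the fixed points are unchanged and $s=x+\lambda\hat g$ obeys
\[
s^+=\tfrac12s+\tfrac12(2W_t-I)(2\prox_{\lambda F}(s)-s).
\]
This map is nonexpansive for all convex losses, all $\lambda>0$ and all $0\preceq W_t\preceq I$. The question is whether the bias can be removed while such stability is kept.

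\subsection{Linear Gossip Methods}

\begin{definition}[Linear gossip method]\label{def:method}
Each client stores $p$ vectors in $\R^d$, initially zero. In every round, all clients run the same finite list of instructions, and then keep $p$ of the resulting vectors. There are three kinds of instruction.
\begin{enumerate}
\item Form a linear combination of available vectors.
\item Gossip: multiply any number of vectors by $W_t$. This occurs at most $J\ge1$ times per round.
\item Call the oracle: for an available vector $a$ and a number $\lambda\ge0$, obtain the \emph{reply} $g$ defined by $g=\nabla f_i(q)$ and $q=a-\lambda g$. The point $q$ is the \emph{query}. This occurs $K\ge1$ times per round.
\end{enumerate}
All coefficients, including each $\lambda$, are fixed real numbers. They may depend on $L$, but not on $t$, $d$, the losses or the realized network.
\end{definition}

A call with $\lambda=0$ evaluates a gradient, and a call with $\lambda>0$ solves a local proximal problem exactly. Started at the origin, DFedADMM, EXTRA, NIDS and gradient tracking all have this form. So do their variants with constant momentum, local steps or Chebyshev gossip.

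\subsection{Two Exact Algorithms}

Algorithm~\ref{alg} lists two linear gossip methods that mark the limits of our lower bounds. Variant T is gradient tracking \cite{diging} applied to a moving average of gradients, a combination also used in \cite{motef}. The dual variable of DFedADMM is such a moving average \cite[Lemma 3]{li2023}. Variant D is the dual gradient method \cite{wulu}, with the conjugate gradient map replaced by one warm-started proximal step. We claim no novelty for these designs.

\begin{algorithm}[ht]
\caption{Two exact methods (all variables start at zero)}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\IF{Variant T (knows $L$ and a gap bound $\gamma$)}
\STATE $v^{t+1}=(1-\gamma)v^t+\gamma\nabla F(x^t)$
\STATE $y^{t+1}=W_t(y^t+v^{t+1}-v^t)$, \quad $x^{t+1}=W_t\big(x^t-\frac{\gamma}{9L}y^t\big)$
\ENDIF
\IF{Variant D (knows a strong convexity constant $\mu$)}
\STATE $x_i^{t+1}=\prox_{f_i/\mu}(x_i^t+u_i^t/\mu)$ for every $i$
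\STATE $u^{t+1}=u^t-\frac\mu4(I-W_t)x^{t+1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

All proofs are in the Appendix. We require convergence only on a small family of $L$-smooth convex problems with two clients. A \emph{test problem} is one of the following.
\begin{itemize}
\item A pair of convex quadratics in dimension $d\le2$, with Hessians at most $LI$, whose sum has a minimizer. The zero functions are included.
\item Two copies of a translate of the Huber function on $\R$, whose derivative is $Lx$ clipped to $[-1,1]$.
\end{itemize}
An \emph{oracle error} replaces $g=\nabla f_i(q)$ by $g=\nabla f_i(q)+\varepsilon$ in one call.

\begin{definition}[Robust exactness]\label{def:exact}
A method is \emph{$\gamma$-exact} if the following hold for every test problem and every fixed finite collection of oracle errors.
\begin{enumerate}
\item On every $\gamma$-network, all queries of both clients converge to a common minimizer of $f$.
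\item If the minimizer is unique, the convergence is uniform over $\gamma$-networks.
\end{enumerate}
\end{definition}

Uniformity means that the method has some complexity bound in terms of $\gamma$. No rate is prescribed. Tolerance of finitely many errors is a minimal demand on a method meant for stochastic gradients or inexact local solves.

\begin{definition}[Effective step and settling time]\label{def:eta}
The \emph{effective step} is the number $\eta$ such that, if every reply equals the same vector $g$, the queries asymptotically move by $-\eta g$ per round. A \emph{settling time} is any $\tau_0\ge1$ with the following two properties.
\begin{enumerate}
\item For $f_1=f_2=0$, after finitely many errors that are equal at both clients, the queries approach their limit at rate $O(e^{-t/\tau_0})$.
\item For $f_1=f_2=\frac L2x^2$, after finitely many errors, the difference between the two clients' queries is $O(e^{-t/\tau_0})$, uniformly over $\frac12$-networks.
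\end{enumerate}
\end{definition}

For example, $K$ plain local steps of size $\eta_l$ have $\eta=K\eta_l$. We show that every $\frac12$-exact method has an effective step $\eta>0$ and a finite settling time.

\begin{theorem}\label{thm:main}
Let a linear gossip method be $\frac12$-exact, with effective step $\eta$ and settling time $\tau_0$. Suppose that $\gamma\le1/(4J^2)$ and
\begin{equation}\label{eq:threshold}
\eta L\ \ge\ 10^6\,\gamma\,J^4p^3\tau_0^2\ln^2(4p).
\end{equation}
Then there are two strongly convex $L$-smooth quadratics on $\R^2$, finitely many oracle errors and an eventually periodic $\gamma$-network on which the stored vectors grow exponentially. Moreover, the method is not $\gamma$-exact.
\end{theorem}

Since $\eta>0$, every sufficiently small $\gamma$ satisfies the hypotheses.

\begin{corollary}\label{cor:main}
No linear gossip method is $\gamma$-exact for all $\gamma>0$, whatever the values of $p$, $J$ and $K$.
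\end{corollary}

A method could try to meet the bound of Theorem~\ref{thm:main} with a large step and a long settling time. With one oracle call per round, no such trade makes it fast.

\begin{theorem}\label{thm:price}
Let a linear gossip method with $K=1$ be $\gamma$-exact, and let $\tau\ge1$. Suppose that on every quadratic test problem with $\nabla^2f\succeq\frac L4I$, after finitely many errors, its queries converge at rate $O(e^{-t/\tau})$ uniformly over $\frac12$-networks. Then
\[
\tau\ \ge\ \frac{1}{3000\,\gamma\,J^2p^2\ln(4p)}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $m$ and $d$ be arbitrary. Below, $C$ depends on the problem and the initial state but not on the network.
\begin{enumerate}
\item[(a)] Let the $f_i$ be $L$-smooth, let $f$ be $\mu$-strongly convex with minimizer $x^*$, and let $\gamma_t\ge\gamma$ for all $t$. Then Variant T satisfies
\[
\sum_i\|x_i^t-x^*\|^2\le C\Big(1-\frac{\gamma\mu}{9L}\Big)^t.
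\]
Variant T is also $\gamma$-exact.
\item[(b)] Let every $f_i$ be $L$-smooth and $\mu$-strongly convex. For arbitrary gaps $\gamma_t\in[0,1]$, Variant D satisfies
\[
\sum_i\|x_i^{t+1}-x^*\|^2\le C\prod_{s<t}\Big(1-\frac{\gamma_s\mu}{4L}\Big).
\]
\end{enumerate}
\end{theorem}

Variant T has $p=3$ and $J=K=1$, and it meets the hypotheses of Theorem~\ref{thm:price} with $\tau=72/\gamma$. The order $1/\gamma$ is therefore sharp. Part (b) shows that a method can dispense with a bound on the gap if it has a lower bound on the local curvature. By Corollary~\ref{cor:main}, it cannot dispense with both.

\begin{remark}[Source of the instability]
The hard instance gives each client a flat valley. The two valleys are mirror images, at angles $\pm\theta$ to a common axis. Good communication places both clients on this axis, with dual variables that cancel the large, opposite parts of their gradients. A force of order $L\theta^2$ remains. When the link weakens, this force moves each client along its own valley, where nothing opposes it. To second order in $\theta$, the position after $n$ rounds is multiplied by $1-nL\eta\theta^2$, so it overshoots. The difficulty is that additional memory might cancel this effect. We rule that out by placing the effect in the second derivative of a trace that stability keeps bounded.
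\end{remark}

\begin{remark}[Reading the local weights does not help]\label{rem:regular}
Fix an odd $\Delta\ge2J+1$ and take two groups of $\Delta+1$ clients, with losses $f_1$ and $f_2$. Consider $\Delta$-regular graphs with uniform weights $1/(\Delta+1)$ in which each client has $k$ neighbors in the other group. States that are constant on the groups follow the two-client dynamics with $\psi=1-2k/(\Delta+1)$. Suppose that a method satisfies Definition~\ref{def:exact} over sequences of these graphs with $1\le k\le(\Delta+1)/2$. Then it diverges on a sequence that eventually alternates between fixed blocks with $k=0$ and $k=(\Delta+1)/2$. Every client sees the same degree and weights at all times, so the coefficients may depend on them. The justification follows the proof of Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusions and Future Work}

For linear gossip methods with fixed coefficients and smooth convex losses, three properties are incompatible: robust exactness, tolerance of changing topologies, and network-independent tuning. Each pair is attainable. NIDS gives up changing topologies, Variant T uses the gap, and the FedPD form of DFedADMM accepts a bias. Additional dual variables or local steps cannot give all three.

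Our lower bounds do not cover coefficients that vary with time, nonlinear rules such as line searches, or variables stored for each neighbor. We also do not know the optimal dependence on $p$ and $\tau_0$, or how Theorem~\ref{thm:price} changes when $K>1$.

\appendix
\section{Proofs for Analysis}

We use two classical facts. A simple eigenvalue of an analytic family of matrices, and its normalized eigenvectors, depend analytically on the parameter. A trigonometric polynomial $h$ of degree $D$ satisfies $\|h'\|_\infty\le D\|h\|_\infty$ (Bernstein's inequality).

\paragraph{Even and odd states.}
Fix one coordinate of $\R^d$. Let $e,o\in\R^p$ be the half-sum and half-difference of the two clients' states. Split the queries and replies of a round in the same way, into $q^e,q^o,g^e,g^o\in\R^K$. Gossip acts as $1$ on half-sums and as $\psi$ on half-differences. If the replies are treated as free inputs, a round therefore has the form
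\begin{equation}\label{eq:system}
\begin{aligned}
e^+&=A_1e+B_1g^e,&\qquad q^e&=C_1e+D_1g^e,\\
o^+&=A_\psi o+B_\psi g^o,& q^o&=C_\psi o+D_\psi g^o,
\end{aligned}
\end{equation}
where $A_\psi,B_\psi,C_\psi,D_\psi$ are polynomials in $\psi$ of degree at most $J$. For convex losses the replies are determined uniquely, one call after another.

A \emph{word} is a finite sequence of values of $\psi$. Let $E$ and $O$ be the spans of the even and odd states that can be reached from zero with arbitrary replies along words over $[0,\frac12]$. On any convex problem, oracle errors can produce any finite sequence of replies. So each reachable state can be produced by finitely many errors.

Call a state \emph{silent} if, with zero replies, it gives zero queries along every word over $[0,\frac12]$. Let $\Es$ and $\Os$ be the quotients of $E$ and $O$ by their silent subspaces. The system \eqref{eq:system} is well defined on $\Es$ and $\Os$ for $\psi\in[0,\frac12]$. The invariance conditions that express this are polynomial identities in $\psi$, so it is well defined for every $\psi$, including $\psi=1$. From now on we work in these quotients, and we put $P=2p$.

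\paragraph{Two quadratic problems.}
For $f_1=f_2=\frac L2x^2$ we have $g^o=Lq^o$, and a round induces a linear map $M_\psi$ on $\Os$.

For an angle $\theta$, let $c=\cos\theta$ and $s=\sin\theta$. The \emph{mirror problem} is
\[
f_1(x)=\tfrac L2(cx_1+sx_2)^2,\qquad f_2(x)=\tfrac L2(-cx_1+sx_2)^2,
\]
so that $\nabla^2f=L\diag(c^2,s^2)$. Consider states that are purely odd in the first coordinate and purely even in the second. Such states keep this form, and their replies are
\begin{equation}\label{eq:mirror}
g^o=cw,\qquad g^e=sw,\qquad w=L(cq^o+sq^e).
\end{equation}
A round thus induces a linear map $G_\psi(\theta)$ on $\Es\times\Os$, a space of dimension at most $P$. We write
\[
U=G_1(\theta)\quad\text{(no communication)},\qquad V=G_0(\theta)\quad\text{(exact averaging)}.
\]
On a homogeneous quadratic, an oracle call is a linear map that does not involve $\psi$. Hence $M_\psi$ and $G_\psi(\theta)$ are polynomials in $\psi$ of degree at most $J$. With $S(e,o)=(e,-o)$, equation \eqref{eq:mirror} gives
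\begin{equation}\label{eq:sym}
G_\psi(0)=\diag(A_1,M_\psi),\qquad G_\psi(-\theta)=S\,G_\psi(\theta)\,S.
\end{equation}

\begin{lemma}[Structure of exact methods]\label{lem:structure}
Let the method be $\frac12$-exact.
\begin{enumerate}
\item[(i)] There are $\sigma\in\Es$ and a linear functional $\phi$ on $\Es$ such that $A_1^t\to\sigma\phi$, $\phi(\sigma)=1$ and $C_1\sigma=\one$. The effective step exists and equals $\eta=-\phi(B_1\one)\ne0$.
\item[(ii)] Let $X_\psi$ be the maps induced on $\Os$ or on $\Es\times\Os$ by a homogeneous quadratic test problem with a unique minimizer. If the method is $\gamma$-exact, every nonempty product of maps $X_\psi$ with $\psi\in[0,1-\gamma]$ has spectral radius less than $1$. If the corresponding queries are $O(e^{-t/\tau})$ uniformly over $\frac12$-networks, then $\rho(X_0)\le e^{-1/\tau}$.
\item[(iii)] A finite settling time exists. For every settling time $\tau_0$, both $A_1|_{\ker\phi}$ and $M_0$ have spectral radius at most $e^{-1/\tau_0}$.
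\item[(iv)] There is $\delta\in\Os$ with $A_\psi\delta+B_\psi\one=\delta$ and $C_\psi\delta+D_\psi\one=0$ for all $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Exactness on the zero problem shows that, for every $e\in\Es$, the queries $C_1A_1^te$ converge to a multiple $\phi(e)\one$ of $\one$. A state in $\Es$ is a linear function of its queries in $p$ consecutive rounds. Hence $A_1^te$ converges to a fixed vector of $A_1$ whose queries are $\phi(e)\one$. Convergent matrix powers converge geometrically.

If all replies equal $1$, the run from zero satisfies $q^{t+1}-q^t=C_1A_1^tB_1\one$. This tends geometrically to $-\eta\one$ with $\eta=-\phi(B_1\one)$. Suppose that $\eta=0$. Then these queries are bounded, and we can translate the Huber function so that its derivative is $1$ at all of them. They are then the true queries on that test problem, and they do not approach its minimizer. So $\eta\ne0$ and $\phi\ne0$. Let $\sigma$ be the fixed vector of $A_1$ with queries $\one$. It is unique in $\Es$, and (i) follows.

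(ii) If all queries from a state vanish along all words over $[0,\frac12]$, then the replies vanish too, so the state is silent. In finite dimension there is therefore a finite set of words such that the norm of any state is at most a constant times its largest query along these words.

Take a basis of reachable states. Produce each one by errors, run any $t$ admissible rounds, and append one of these words. Uniform convergence of the queries shows that $\sup\|X_{\psi_t}\cdots X_{\psi_1}\|\to0$, where the supremum is over admissible words. If the queries are $O(e^{-t/\tau})$, so is this supremum. Both claims follow.

(iii) For $X_\psi=M_\psi$ and $\gamma=\frac12$, the supremum above is submultiplicative in $t$ and tends to zero, so it decays geometrically. With (i), this gives a finite settling time. The bound on $M_0$ follows from (ii). The bound on $A_1|_{\ker\phi}$ holds because states in $\Es$ are linear functions of their queries.

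(iv) For $f_{1,2}=\frac L2x^2\pm x$ the minimizer is $0$. From the zero state the even part stays zero, and $g^o=Lq^o+\one$. Since $\rho(M_0)<1$, the odd state converges to some $\delta$ on the network $\psi\equiv0$. Switch at time $t$ to a fixed word over $[0,\frac12]$. By uniformity, the queries along this word tend to zero as $t\to\infty$. Thus, starting from $\delta$, all queries are $0$ and all odd replies are $\one$, along every such word.

For $\psi\in[0,\frac12]$ this gives $C_\psi\delta+D_\psi\one=0$. The state $\delta'=A_\psi\delta+B_\psi\one$ has the same queries and replies as $\delta$ along every word. So $\delta'-\delta$ is silent, which means that $\delta'=\delta$ in $\Os$. Both identities are polynomial in $\psi$ and hence hold for all $\psi$.
\end{proof}

\begin{lemma}[Drift along the valley]\label{lem:drift}
Let the method be $\frac12$-exact. For small $\theta$, the matrix $V$ has a simple eigenvalue $\Lambda$ near $1$, with right and left eigenvectors $r$ and $\ell$ that are analytic in $\theta$ and satisfy $\ell r=1$. For every fixed $n$,
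\[
\Lambda=1-L\eta\theta^2+O(\theta^4),\qquad \ell\,U^nr=1-nL\eta\theta^2+O(\theta^4).
\]
Moreover, $\eta>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:sym} and Lemma~\ref{lem:structure}, $V(0)$ has the simple eigenvalue $1$, with eigenvectors $(\sigma,0)$ and $(\phi,0)$. Normalize the perturbed eigenvectors so that $\phi$ takes the value $1$ on the $\Es$-component of $r$, and $\ell r=1$. By \eqref{eq:sym}, $\Lambda$ and the $\Es$-components of $r$ and $\ell$ are even functions of $\theta$, and their $\Os$-components are odd functions.

Apply $G_\psi(\theta)$ to a state of the form
\[
e=\sigma+\theta^2e_2+O(\theta^4),\qquad o=\theta o_1+O(\theta^3).
\]
By \eqref{eq:system} and \eqref{eq:mirror}, $q^e=\one+O(\theta^2)$ and $w=\theta w_1+O(\theta^3)$. The new state has the same form, with
\[
w_1=L(C_\psi o_1+D_\psi w_1+\one),\qquad o_1^+=A_\psi o_1+B_\psi w_1,\qquad e_2^+=A_1e_2+B_1w_1.
\]
The map $o_1\mapsto o_1^+$ is affine with linear part $M_\psi$. If $o_1=L\delta$, then Lemma~\ref{lem:structure}(iv) and $\phi A_1=\phi$ give, for every $\psi$,
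\begin{equation}\label{eq:step}
w_1=L\one,\qquad o_1^+=L\delta,\qquad \phi(e_2^+)=\phi(e_2)-L\eta.
\end{equation}

The vector $r$ has the form above. Since $Vr=\Lambda r$ and $\Lambda=1+O(\theta^2)$, its coefficient $o_1$ is a fixed point of the affine map for $\psi=0$. That fixed point is unique because $\rho(M_0)<1$, so $o_1=L\delta$. Applying $\phi$ to the $\Es$-component of $Vr=\Lambda r$ and using \eqref{eq:step} gives the formula for $\Lambda$.

Now use \eqref{eq:step} $n$ times with $\psi=1$. We obtain
\[
U^nr-r=\big(\theta^2b+O(\theta^4),\ O(\theta^3)\big)\quad\text{with}\quad\phi(b)=-nL\eta.
\]
Since $\ell=(\phi+O(\theta^2),O(\theta))$, the second formula follows.

For small $\theta\ne0$ the mirror problem has a unique minimizer, so $|\Lambda|<1$ by Lemma~\ref{lem:structure}(ii). As $\eta\ne0$, this forces $\eta>0$.
\end{proof}

\begin{lemma}[Degree in the angle]\label{lem:degree}
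For all $n,j\ge0$, the entries of $U^nV^j$ are trigonometric polynomials in $2\theta$ of degree at most $jJ+1$.
\end{lemma}

\begin{proof}
Work first without quotients. A mirror state is determined by the vectors of client 1, and gossip multiplies each of them by $\diag(\psi,1)$. Rotate $\R^2$ so that $(c,s)$ becomes the first axis. Linear combinations and oracle calls then do not depend on $\theta$. A gossip step has degree at most $1$ in $2\theta$, and it is the identity when $\psi=1$. So $U^nV^j$ has degree at most $jJ$ in the rotated coordinates. Rotating back adds at most $1$. The subspaces and quotients that define $\Es\times\Os$ do not depend on $\theta$, so the bound passes to the induced maps.
\end{proof}

For a polynomial $\pi$, let $\|\pi\|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}[Annihilation and extrapolation]\label{lem:poly}
Consider real square matrices of size at most $P$.
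\begin{enumerate}
\item[(i)] Let $\tau\ge1$ and $\rho(Y)\le e^{-1/\tau}$, and put $a=\lceil\tau\ln(2P)\rceil$. There is a real polynomial $\pi$ of degree at most $aP$ with $\pi(1)=1$, $\pi(Y)=0$ and $\|\pi\|_1\le3$. Moreover, $(I-Y)^{-1}=\kappa(Y)$ for a polynomial $\kappa$ with $\|\kappa\|_1\le3aP$.
\item[(ii)] Let $X_\psi$ be a polynomial in $\psi$ of degree at most $J$. Suppose that all products of matrices $X_\psi$ with $\psi\in[0,1-\gamma]$ have spectral radius at most $1$. Then
\[
\big|\tr\big[(X_1^n-I)X_0^j\big]\big|\le(\mathrm e+1)P\qquad\text{for all }j\ge0\text{ and }n\le\frac1{4J^2\gamma}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\pi(z)=\prod_\nu(z^a-\nu^a)/(1-\nu^a)$, where $\nu$ runs over the eigenvalues of $Y$ with multiplicity. The Cayley--Hamilton theorem for $Y^a$ gives $\pi(Y)=0$. Since $|\nu|^a\le1/(2P)$, we have $\|\pi\|_1\le\big(\frac{2P+1}{2P-1}\big)^P\le3$. Write $\pi(z)=\sum_k\pi_kz^k$ and take
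\[
\kappa(z)=\frac{1-\pi(z)}{1-z}=\sum_k\pi_k(1+z+\dots+z^{k-1}).
\]

(ii) Let $T_J$ be the Chebyshev polynomial, and let $\psi_0,\dots,\psi_J$ be its extremal points, mapped affinely to $[0,1-\gamma]$. Lagrange interpolation gives $X_1=\sum_kc_kX_{\psi_k}$. The weights alternate in sign because $1$ lies to the right of all nodes. Interpolating the Chebyshev polynomial itself therefore gives
\[
\sum_k|c_k|=T_J\Big(\frac{1+\gamma}{1-\gamma}\Big).
\]
Write $\frac{1+\gamma}{1-\gamma}=\cosh u$. Then $u^2/2\le\cosh u-1\le4\gamma$, and so
\[
\sum_k|c_k|=\cosh(Ju)\le\exp(J^2u^2/2)\le\exp(4J^2\gamma).
\]
Thus $X_1^nX_0^j$ is a linear combination of admissible products whose coefficients have absolute sum at most $\mathrm e$. Each such product, and also $X_0^j$, has trace at most $P$ in absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose, for a contradiction, that for every $\theta$ all products of maps $G_\psi(\theta)$ with $\psi\in[0,1-\gamma]$ have spectral radius at most $1$. Put
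\[
n=\Big\lfloor\frac1{4J^2\gamma}\Big\rfloor\ge\frac1{8J^2\gamma},\qquad a=\lceil\tau_0\ln(4p)\rceil\le2\tau_0\ln(4p).
\]
By Lemma~\ref{lem:structure}(iii), Lemma~\ref{lem:poly}(i) applies to the restriction of $V(0)$ to $\ker\phi\times\Os$. Let $\pi$ be the resulting polynomial, which does not depend on $\theta$, and define
\[
h(\theta)=\tr\big[(U^n-I)\,V\,\pi(V)^3\big].
\]

\paragraph{Size and degree.}
Lemma~\ref{lem:poly}(ii) gives $|h(\theta)|\le27(\mathrm e+1)P\le101P$ for all $\theta$. By Lemma~\ref{lem:degree}, $h$ is a trigonometric polynomial in $2\theta$ of degree at most $J(3aP+1)+1\le4JaP$. This degree depends on neither $n$ nor $K$.

\paragraph{Second derivative at zero.}
The analytic matrix function $\pi(V)(I-r\ell)$ vanishes at $\theta=0$, so its cube is $O(\theta^3)$. The projection $r\ell$ commutes with $V$, and hence
\[
V\pi(V)^3=\Lambda\pi(\Lambda)^3\,r\ell+O(\theta^3).
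\]
Since $\pi(1)=1$, Lemma~\ref{lem:drift} gives
\[
h(\theta)=\Lambda\pi(\Lambda)^3(\ell U^nr-1)+O(\theta^3)=-nL\eta\theta^2+O(\theta^3).
\]
Two applications of Bernstein's inequality yield
\begin{equation}\label{eq:bern}
2nL\eta=|h''(0)|\le(8JaP)^2\cdot101P.
\end{equation}
Substituting $P=2p$ and the bounds on $n$ and $a$ gives
\[
\eta L\le827392\,\gamma J^4p^3\tau_0^2\ln^2(4p),
\]
which contradicts \eqref{eq:threshold}.

\paragraph{The divergent run.}
So for some $\theta$ and some word over $[0,1-\gamma]$, the product has spectral radius greater than $1$. Replace each $f_i$ by $(1-\epsilon)f_i+\frac{\epsilon L}2\|x\|^2$. These losses are strongly convex, $L$-smooth and still mirror images of each other. For small $\epsilon>0$ the spectral radius on $\Es\times\Os$ still exceeds $1$, by continuity. Lemma~\ref{lem:structure}(ii) then shows that the method is not $\gamma$-exact.

The reachable states span $\Es\times\Os$, so one of them has a nonzero component in the unstable spectral subspace of this product. Produce that state by finitely many errors, and then repeat the word forever. The state grows exponentially in the quotient, and therefore so do the stored vectors. \qed

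\paragraph{Justification of Remark~\ref{rem:regular}.}
The construction of $\Es$ and $\Os$ and Lemmas~\ref{lem:structure}--\ref{lem:degree} use only two properties of the set $[0,\frac12]$: it contains $0$, and it has more than $J$ elements. The values $1-2k/(\Delta+1)$ with $1\le k\le(\Delta+1)/2$ have both properties. Exactness and continuity give $\rho(V)\le1$ for all $\theta$. If also $\rho(U^nV^j)\le1$ for all $\theta$ and all $n,j\ge1$, then $|h|\le54P$ for every $n$, with no extrapolation. Then \eqref{eq:bern} holds for every $n$, which is impossible because $\eta>0$. So some $U^nV^j$ is unstable, and the divergent run is constructed as above.

\subsection{Proof of Theorem~\ref{thm:price}}

Let $N=\lfloor1/(4J^2\gamma)\rfloor$. If $N=0$, the claim follows from $\tau\ge1$, so assume that $N\ge1$. For $0<\theta<\pi/2$ we have $\rho(V)<1$. Put $\xi=\sin^2\theta$ and
\[
\Phi_n(\xi)=\tr\big[(U^n-I)(I-V)^{-1}\big],\qquad
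\Theta_n=\tr\big[(M_1^n-I)(I-M_0)^{-1}\big].
\]

\paragraph{The limit at zero.}
Split the trace with the projection $r\ell$. By Lemma~\ref{lem:drift}, the part on its range is $(\ell U^nr-1)/(1-\Lambda)$, which tends to $-n$. The complementary part is continuous at $\theta=0$. By \eqref{eq:sym},
\begin{equation}\label{eq:limit}
\Phi_n(0^+)=-n-\sum_\nu\sum_{j<n}\nu^j+\Theta_n,
\end{equation}
where $\nu$ runs over the eigenvalues of $A_1|_{\ker\phi}$.

\paragraph{The function $\Phi_n$ is affine.}
Since $K=1$, we have $D_\psi=-\lambda$ for all $\psi$, and \eqref{eq:mirror} gives
\[
V=\diag(A_1,A_0)+\frac{L}{1+\lambda L}\binom{sB_1}{cB_0}\begin{pmatrix}sC_1&cC_0\end{pmatrix}.
\]
The second term has rank at most one, so every minor of $I-V$ is affine in the entries of that term. Every minor therefore has degree at most $1$ in $2\theta$. The determinant is even in $\theta$ and vanishes at $0$, so it is a nonzero multiple of $\xi$.

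By Lemma~\ref{lem:degree} and \eqref{eq:sym}, $\tr[(U^n-I)\adj(I-V)]$ is even in $\theta$ and has degree at most $2$ in $2\theta$. It is thus a polynomial in $\xi$ of degree at most $2$. The quotient $\Phi_n$ has a finite limit at $0$, so it is affine in $\xi$. In particular,
\begin{equation}\label{eq:affine}
\Phi_n(0^+)=2\Phi_n(\tfrac14)-\Phi_n(\tfrac12).
\end{equation}

\paragraph{Conclusion.}
The mirror problems with $\xi\in\{\frac14,\frac12\}$ and the problem $f_1=f_2=\frac L2x^2$ all satisfy $\nabla^2f\succeq\frac L4I$. By Lemma~\ref{lem:structure}(ii), both parts of Lemma~\ref{lem:poly} apply to them, with $a=\lceil\tau\ln(4p)\rceil$. Hence, for $n\le N$,
\[
|\Phi_n(\tfrac14)|,\ |\Phi_n(\tfrac12)|,\ |\Theta_n|\ \le\ \beta:=3(\mathrm e+1)aP^2.
\]
Equations \eqref{eq:limit} and \eqref{eq:affine} now give $n+\sum_\nu\sum_{j<n}\nu^j\le4\beta$. Averaging over $n=1,\dots,N$ yields
\[
\frac{N+1}2+\sum_\nu\sum_{j<N}\Big(1-\frac jN\Big)\nu^j\le4\beta.
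\]
On $|\nu|=1$ the inner sum has real part at least $\frac12$, because the Fej\'er kernel is nonnegative. By the minimum principle for harmonic functions, the same holds for $|\nu|\le1$. Therefore
\[
\frac1{8J^2\gamma}\le\frac{N+1}2\le4\beta\le96(\mathrm e+1)\,p^2\tau\ln(4p).
\]
Since $768(\mathrm e+1)<3000$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Variant T.}
Let $\eta=\gamma/(9L)$, and let a bar denote the average over clients. The identity $\bar y=\bar v$ is preserved, even under oracle errors, so $\bar x^+=\bar x-\eta\bar v$. Define
\[
X=\frac{L^2}m\sum_i\|x_i-\bar x\|^2,\quad
Y=\frac1m\sum_i\|y_i-\bar y\|^2,\quad
Z=\frac1m\sum_i\|v_i-\nabla f_i(\bar x)\|^2.
\]
Smoothness and the inequality $((1-\gamma)a+b)^2\le(1-\gamma)a^2+b^2/\gamma$ give
\begin{align*}
X^+&\le(1-\gamma)X+\tfrac{\gamma}{81}Y,\\
Y^+&\le(1-\gamma)Y+2\gamma(X+Z),\\
Z^+&\le(1-\gamma)Z+2\gamma X+\tfrac{2\gamma}{81}\|\bar v\|^2.
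\end{align*}
Since $L\eta\le\frac19$ and $\|\bar v-\nabla f(\bar x)\|^2\le Z$, the descent lemma gives
\[
f(\bar x^+)\le f(\bar x)-\tfrac\eta2\|\nabla f(\bar x)\|^2-\tfrac{4\eta}9\|\bar v\|^2+\tfrac\eta2Z.
\]
Put $\mathcal R=(9X+Y/4+2Z)/(9L)$ and $\Psi=f(\bar x)-\min f+\mathcal R$. Adding the four inequalities with these weights yields
\begin{equation}\label{eq:lyap}
\Psi^+\le\Psi-\tfrac\eta2\|\nabla f(\bar x)\|^2-\tfrac\gamma2\mathcal R.
\end{equation}
If $\|\nabla f\|^2\ge2\mu(f-\min f)$ with $0<\mu\le L$, then $\Psi^+\le(1-\eta\mu)\Psi$. For strongly convex $f$ this proves the stated rate.

Every quadratic test problem satisfies the same gradient inequality for some $\mu>0$. After the last error, $\Psi$ is bounded uniformly over networks and then decays geometrically. So does $\|\bar v\|\le\|\nabla f(\bar x)\|+\sqrt Z$. Hence $\bar x$ converges, and all queries converge to one minimizer, uniformly over networks.

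On a Huber problem, \eqref{eq:lyap} keeps $\bar x$ in a bounded set that does not depend on the network. The gradient inequality holds on that set for some $\mu>0$, and the same argument applies. Thus Variant T is $\gamma$-exact.

\paragraph{Variant D.}
Let $H(u)=\sum_if_i^*(u_i)$, where $f_i^*$ is the convex conjugate. This function is $\frac1L$-strongly convex and $\frac1\mu$-smooth. The iterates stay in the subspace $\sum_iu_i=0$. On it, $H$ attains its minimum $H^*$ at $u_i^*=\nabla f_i(x^*)$, and $\nabla H(u^*)=(x^*,\dots,x^*)$.

Write $z=\nabla H(u^t)$, $x=x^{t+1}$, $\epsilon_t=\|x-z\|$ and $Q=I-W_t$, so that $0\preceq Q\preceq2I$. Let $\|x\|_Q^2=\langle x,Qx\rangle$. The proximal step is a $\frac12$-contraction with fixed point $z$. Hence $\epsilon_{t+1}\le\frac12(\epsilon_t+\frac14\|Qx\|)$, and
\[
\epsilon_{t+1}^2\le\tfrac12\epsilon_t^2+\tfrac1{16}\|x\|_Q^2.
\]
We also have $\langle z,Qx\rangle\ge\frac12\|z\|_Q^2+\frac12\|x\|_Q^2-\epsilon_t^2$. By smoothness of $H$,
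\[
H(u^{t+1})-H(u^t)\le-\tfrac\mu8\|z\|_Q^2-\tfrac\mu{16}\|x\|_Q^2+\tfrac\mu4\epsilon_t^2.
\]
Therefore $\Psi_t=H(u^t)-H^*+\mu\epsilon_t^2$ satisfies
\[
\Psi_{t+1}\le\Psi_t-\tfrac\mu8\|z\|_Q^2-\tfrac\mu4\epsilon_t^2.
\]
Strong convexity on the subspace gives $\|z\|_Q^2\ge\gamma_t\sum_i\|z_i-\bar z\|^2\ge\frac{2\gamma_t}L(H(u^t)-H^*)$. It follows that $\Psi_{t+1}\le\big(1-\frac{\gamma_t\mu}{4L}\big)\Psi_t$.

Finally, smoothness and convexity give $\|z-\nabla H(u^*)\|^2\le\frac2\mu(H(u^t)-H^*)$. Hence $\sum_i\|x_i^{t+1}-x^*\|^2\le4\Psi_t/\mu$, which proves (b). \qed

\end{document}
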